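# Location Promotion When Users Keep Moving: Approximable on Group Level, Hard on Individual Level

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The GLP framework for location promotion learns a hidden Markov mobility model for each geo-community, but its cascade uses only the stationary average of the moving probability. We ask what happens when users follow their mobility models while the cascade runs. We assume disjoint groups, synchronous rounds and independent stationary mobility chains. The answer depends on the *dispersion* κ: one plus the squared coefficient of variation of the moving probability, maximized over groups.

We prove three results: i) in the large-population model on the group-level graph, averaging overestimates the spread by a factor of at most κ, for any number of hops, and this is sharp for every mobility model; ii) in that model, for every fixed κ > 1, the approximation threshold is exactly 1/κ for a divisible budget and lies between (1 − 1/e)/κ and 1/κ for top K groups, unless P = NP; iii) on an individual-level graph with n users, for every fixed κ > 1 and δ > 0, selecting top K groups is NP-hard to approximate within a factor of n^(1−δ). These hardness results use cyclic routines whose number of states depends only on κ and the required accuracy.

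## 1 INTRODUCTION

A new point of interest gains a customer when a friend convinces her online and she then travels to it. GLP [1] estimates the second step from check-ins. It divides users into geo-communities and fits a Hidden Markov Model (HMM) to each. Every latent state has a core location, and hence its own probability of moving to the promoted location. GLP averages these probabilities and selects K seed groups under an Independent Cascade (IC) model.

The averaging discards the dynamics that were just learnt. Two messages that reach a user while she is across town tend to fail together, whereas two messages at different times give her separate chances. This raises a natural question: *if users keep following their HMMs during the campaign, how wrong is the average, and how well can seed groups still be selected?*

**A Motivating Example.** Take edges a→x, a→v and x→v of weight 1, and let x have moving probability 1. Write $p_t$ for the moving probability of v in round t. With seed set {a}, user v gets messages in rounds 1 and 2. With seed set {a, x}, she gets both in round 1. Adding x therefore changes the spread by

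$$\mathbb E[p_1p_2]-\mathbb E[p_1^2]=-\tfrac12\,\mathbb E(p_1-p_2)^2 .$$

Adding x to {a, v} changes nothing. So whenever the moving probability of v varies in time, the spread is neither monotone nor submodular.

The issue is whether such local effects accumulate along a cascade. This turns out to depend on the level at which the network is described. Our contributions are as follows.

1. **On group level, the error does not accumulate.** In the large-population model, the true spread is between 1/κ and 1 times the averaged spread (Theorem 4.2). Up to an arbitrarily small loss, this gives ratio 1/κ for a divisible budget and (1 − 1/e)/κ for top K groups (Theorem 4.4).
2. **Knowing the transition matrices does not help in the worst case.** For every κ > 1, beating 1/κ by a constant is NP-hard, on instances where only some groups respond to advertising (Theorem 5.1). A bound of 2/κ holds already for two-state chains (Theorem 5.2).
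3. **On individual level, approximation fails for every κ > 1.** Top K groups is NP-hard to approximate within $n^{1-\delta}$ (Theorem 6.2). At κ = 1, by contrast, the process is ordinary IC.

Section 2 reviews earlier work and Section 3 defines the models. Sections 4 and 5 treat the group level, and Section 6 the individual level. Section 7 realizes the hard instances with GLP's Pareto law, and Section 8 concludes. The paper is theoretical and reports no experiments.

## 2 RELATED WORK

**(1) Group-level influence maximization.** Kempe et al. [2] proved that IC spread is monotone and submodular, and Mossel and Roch [3] extended this to all submodular threshold models. Eftekhar et al. [4] select groups as seeds, and Alon et al. [5] allocate budgets to advertising channels. GLP [1] combines group seeding with group-level HMMs of the kind used in GMove [6].

**(2) Non-submodular cascades.** Timing is known to destroy monotonicity and submodularity on temporal networks [7, 8], and several seeding problems on temporal graphs are NP-hard [9]. There the input prescribes when each edge is present. Our graph is static and our users are independent and stationary, so no round is special.

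Polynomial inapproximability is known for nearly submodular threshold functions [10, 11]. In particular, Schoenebeck and Tao [11] obtain a factor $n^{c}$, with c > 0 depending on the function. Those reductions exploit a local failure of diminishing returns. Here, for fixed delivery times, each user's activation probability is submodular in her set of messages.

We borrow the pattern of Set Cover followed by a large audience from [2]. Optimizing a submodular bound on a non-submodular spread is the sandwich approach of Lu et al. [12].

**(3) Heterogeneous susceptibility.** At a given mean, variation in susceptibility reduces the size of an epidemic [13]; see [14] for a recent fluid limit. The closest result to Theorem 4.2 is due to Katriel [15]. For one population with susceptibilities fixed in time, he bounds the final size sharply in terms of the reproduction number and the coefficient of variation. Theorem 4.2 carries this comparison to arbitrary group graphs and time-varying susceptibilities, using a classical bound on Laplace transforms [16].

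Our main new results are the matching hardness on group level and the separation between the two levels. To our knowledge, neither was known.

## 3 PROBLEM FORMULATION

Users are partitioned into groups $g_1,\dots,g_m$ of sizes $N_1,\dots,N_m$. The promoted location is L.

**Definition 3.1 (Mobility model).** Each member of $g_j$ follows an independent copy of a stationary finite Markov chain $Z_j(t)$. In state h she has moving probability $p_j(h)\in[0,1]$. We assume that $P_j=\mathbb E\,p_j(Z_j(0))$ is positive. The *dispersion* of the group, and that of the instance, are

$$\kappa_j=\frac{\mathbb E\,p_j(Z_j(0))^2}{P_j^2},\qquad \kappa=\max_j\kappa_j .$$

GLP's Pareto law gives $p_j(h)=(\|L-\tilde l_{j,h}\|_2+\varepsilon)^{-\tau}$, where $\tilde l_{j,h}$ is the core location of the state. Our positive results allow any function $p_j$.

An *allocation* is a vector $b\ge0$ with $\sum_i b_i\le K$, where K is a positive integer. It makes each member of $g_i$ active in round 0, independently, with probability

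$$\xi_i=1-(1-q_i)^{b_i}.$$

The input $q_i\in[0,1)$ is the effect of one unit of advertising. The *top K* problem requires $b\in\{0,1\}^m$, while the *divisible* problem allows real b. An algorithm has *ratio* α if it always attains α times the optimal spread.

**Definition 3.2 (Individual level).** We are given a directed graph on n users with weights $w_{uv}\in[0,1]$. A user u activated in round t sends one message to each out-neighbor v, delivered in round t + 1. If $v\in g_j$ is then inactive and in state h, the message activates her with probability $w_{uv}p_j(h)$. These trials are independent given the states. The spread σ(b) is the expected final number of active users.

On group level, the graph is replaced by a matrix $W\ge0$. The entry $W_{ij}$ is the expected number of convincing messages that a member of $g_j$ receives if all of $g_i$ becomes active. For disjoint groups, GLP's closeness is $\rho_j=W_{jj}$ and its edge weight is $B_{ij}=W_{ij}P_j$.

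**Definition 3.3 (Group level).** Put $x_j(-1)=0$ and $x_j(0)=\xi_j$. For $t\ge1$, put

$$\lambda_j(t)=\sum_i W_{ij}\big(x_i(t-1)-x_i(t-2)\big),$$

$$x_j(t)=1-(1-\xi_j)\,\mathbb E\exp\Big(-\sum_{s=1}^t\lambda_j(s)\,p_j(Z_j(s))\Big).\tag{1}$$

The spread is $M(b)=\sum_jN_j\lim_{t}x_j(t)$. We call $\lambda_j(t)$ the *intensity* received by $g_j$ in round t, and $x_j(t)-x_j(t-1)$ its *pulse* in that round.

Equation (1) is the usual large-population form of Definition 3.2 with $w_{uv}=W_{ij}/N_i$, in which message counts are Poisson. We take it as the definition of the group-level model.

**Definition 3.4 (Averaged spread).** Let $\alpha_j=-\ln(1-q_j)$, and for $z\ge0$ put

$$\Phi_b(z)_j=1-\exp\Big(-\alpha_jb_j-P_j\sum_iW_{ij}z_i\Big).$$

Replacing each $p_j$ by $P_j$ in (1) gives the sequence $y(0)=\xi$, $y(t)=\Phi_b(y(t-1))$. It increases to a fixed point $y^b$. The averaged spread is $\bar M(b)=\sum_jN_jy^b_j$.

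This is the multi-hop counterpart of GLP's objective. Equations (12) and (13) of [1] arise by linearizing the fixed-point equation and allowing one hop between groups.

For the reductions, call a state *near* if p = 1 and *far* if p = 0. A *resident* is always near. A *routine* is a deterministic cycle of near and far states, started at a uniformly random position. The *r-routine* has r states, exactly one of them far, so its dispersion is r/(r − 1). A user on the r-routine who is far in round t is far in round t′ exactly when $t'\equiv t \pmod r$.

## 4 GROUP-LEVEL LOCATION PROMOTION

We first bound the error of averaging (Section 4.1) and then optimize the averaged spread (Section 4.2).

### 4.1 The Cost of Averaging

**Lemma 4.1 (classical, see [16]).** *If $H\ge0$ has mean μ and $\mathbb EH^2\le\kappa\mu^2$, then*

$$\frac{1-e^{-\kappa\mu}}{\kappa}\le\mathbb E(1-e^{-H})\le1-e^{-\mu}.$$

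*Proof.* The upper bound is Jensen's inequality. For the lower bound, assume μ > 0. The function $\psi(u)=(1-e^{-u})/u=\int_0^1e^{-us}\,ds$ is convex and decreasing. Jensen's inequality under the law with density H/μ gives

$$\mathbb E[H\psi(H)]\ge\mu\,\psi(\mathbb EH^2/\mu)\ge\mu\,\psi(\kappa\mu).\qquad\square$$

The factor κ lost outside the exponential reappears inside it. This is why the loss is paid only once.

**Theorem 4.2.** *For every group-level instance and every allocation,*

$$\bar M(b)/\kappa\le M(b)\le\bar M(b).$$

*For every mobility model of dispersion κ, the infimum of $M/\bar M$ over instances using only that model is 1/κ.*

*Proof.* Let H be the sum in the exponent of (1). By stationarity, its mean is $\mu=P_j\sum_iW_{ij}x_i(t-1)$. Minkowski's inequality gives $\mathbb EH^2\le\kappa\mu^2$. Lemma 4.1 now yields $x(t)\le\Phi_b(x(t-1))$ and

$$\kappa x_j(t)\ge\kappa\xi_j+(1-\xi_j)(1-e^{-\kappa\mu})\ge\Phi_b(\kappa x(t-1))_j .$$

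Since $\Phi_b$ is monotone, induction gives $x(t)\le y(t)\le\kappa x(t)$ for all t.

For sharpness, take a path of groups with edge weights 1/P, and seed only the first group. Each later group receives messages in a single round. The final active fractions $f_0,f_1,\dots$ along the path therefore satisfy

$$f_{k+1}=\mathbb E\big(1-e^{-f_kp/P}\big)=f_k-\tfrac{\kappa}{2}f_k^2+O(f_k^3).$$

They decrease to 0, so $1/f_{k+1}-1/f_k\to\kappa/2$ and $kf_k\to2/\kappa$, as in Kolmogorov's estimate for critical branching. In the averaged model the limit is 2. Take a long path and make its last group much larger than the others. □

### 4.2 Algorithm of Seed Group Selection

Let $\mathcal R(b)$ be the set of groups reachable from $\{i:\xi_i>0\}$ along edges of positive weight. This is exactly the support of $y^b$.

**Lemma 4.3.** *If $0\le z\le\Phi_b(z)$ and z vanishes outside $\mathcal R(b)$, then $z\le y^b$.*

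*Proof.* Suppose that $c=\max_{j\in\mathcal R(b)}z_j/y^b_j$ exceeds 1 and is attained at j. Write $y_j^b=1-e^{-u}$ with u > 0. Then

$$z_j\le\Phi_b(cy^b)_j\le1-e^{-cu}<c(1-e^{-u})=z_j,$$

a contradiction. □

Each coordinate of $\Phi_b(z)$ is jointly concave in (b, z). Hence $\bar M(b)$ is the value of the convex program

$$\max\Big\{\sum_jN_jz_j:\ 0\le z\le\Phi_b(z),\ \ z=0\text{ outside }\mathcal R(b)\Big\}.\tag{2}$$

> **Algorithm 1.**
>
> *Top K.* Start from the empty set. For min(K, m) iterations, add the group that increases $\bar M$ most, evaluating $\bar M$ by (2).
>
> *Divisible budget.* Solve (2) jointly over (b, z), subject to $\sum_ib_i\le K$ and $b_i\ge\delta K/m$. The set $\mathcal R(b)$ is constant on this domain.

**Theorem 4.4.** *For every fixed δ > 0, group-level promotion has polynomial-time algorithms with ratio (1 − δ)/κ for a divisible budget and (1 − 1/e − δ)/κ for top K groups.*

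*Proof.* By Theorem 4.2, it suffices to obtain ratios 1 − δ and 1 − 1/e − δ for $\bar M$. Assume that δ ≤ 1/2 and some $q_i$ is positive.

*Top K.* A nondecreasing concave function of a monotone submodular function is monotone submodular. By induction on t, every $y_j(t)$ is monotone submodular in the seed set, and so is $\bar M$. Greedy selection therefore has ratio 1 − 1/e [17]. An additive evaluation error costs at most 2K times that error.

*Divisible budget.* Let $b^*$ maximize $\bar M$. By concavity, the point $(1-\delta)(b^*,y^{b^*})+\delta(\tfrac Km\mathbf 1,0)$ is feasible. Its value is $(1-\delta)\bar M(b^*)$. By Lemma 4.3, every feasible (b, z) satisfies $\bar M(b)\ge\sum_jN_jz_j$.

*Running time.* Given a bounded convex body with a weak membership oracle and an explicit inner ball, the ellipsoid method optimizes a linear function in time polynomial in the input length and the number of bits of accuracy [18]. We exhibit an inner box.

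Let 4θ be the minimum of 1 and all positive numbers among $P_jW_{ij}$ and $q_i/(2m)$. Let $k_j$ be the distance of $j\in\mathcal R(b)$ from $\{i:\xi_i>0\}$. Consider the box $\theta^{1+k_j}\le z_j\le2\theta^{1+k_j}$, together with $K/(2m)\le b_i\le K/m$ in the divisible case.

If $k_j=0$, then $\Phi_b(z)_j\ge\xi_j\ge q_j/(2m)\ge4\theta$. Otherwise a predecessor of j contributes at least $4\theta^{1+k_j}$ to the exponent, so $\Phi_b(z)_j\ge2\theta^{1+k_j}$. Thus the box is feasible, and a nearly feasible output becomes feasible after a small step toward its center.

Finally, the optimum is at least $\max_iN_iq_i$, so polynomially many bits of accuracy suffice. Rescale δ to finish. □

## 5 HARDNESS ON GROUP LEVEL

Algorithm 1 uses the mobility models only through their averages. We now show that this costs nothing in the worst case for divisible budgets, and at most a factor 1 − 1/e for top K groups.

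### 5.1 The Matching Bound

**Theorem 5.1.** *Fix κ > 1 and δ > 0. On group-level instances of dispersion at most κ, achieving ratio 1/κ + δ is NP-hard, both for top K groups and for a divisible budget. This holds for acyclic graphs, $q_i\in\{0,1/2\}$, and a fixed finite set of routines.*

The idea is to control when a large audience hears of the location. A satisfying assignment reaches it at every position of its routine. Without one, almost all messages arrive at the same position.

*Proof.* We reduce from 3SAT. Choose integers $2\le a<d$ with $1/\kappa<a/d<1/\kappa+\delta$. Put

$$T=2+d^2+d,\qquad c=d^{-2}2^{-T-d-3},\qquad \Lambda=\lceil c^{-1}\ln(1/\delta)\rceil .$$

Let ω be an integer that is at least the number of variables plus clauses, and is sufficiently large in terms of d and δ. Below, o(1) refers to ω → ∞.

A *wire* of length k and weight w is a path of k edges through new resident groups. Its last edge has weight w and the others have weight 1. Recall that $u/2\le1-e^{-u}\le u$ on [0, 1]. So a pulse ξ in round 0 makes the wire deliver an intensity in $[2^{-k}w\xi,\ w\xi]$, in round k only.

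**Construction.** There is a resident *clock* group O, and a resident group $S_\ell$ for each literal ℓ. These have q = 1/2 and no incoming edges. All other groups have q = 0. The budget K is the number of variables plus one. Weights are ω unless stated otherwise.

1. For each literal ℓ, a resident group $X_\ell$ has an edge of weight $\omega^2$ from $S_\ell$ and a wire of length $1+d^2$ from O.
2. For each variable v, a group $U_v$ on the $d^3$-routine has edges from $X_v$ and $X_{\neg v}$ and a wire of length T from O.
3. For each clause C, a resident group $U_C$ has wires of length 2 from the groups $S_\ell$ with $\ell\in C$, and a wire of length T from O.
4. For $1\le j<d$, a group $F_j$ on the $d^2$-routine has edges from all groups $U_v$ and $U_C$. It also has two wires from O: one of length 3, and one of length T + 1 + j and weight 1.
5. The *audience* follows a routine with d states, of which a consecutive ones are near. It has an edge of weight Λ from each $F_j$.

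The audience has size N, and the other groups have total size at most δN. Every dispersion is at most d/a < κ. Messages can arrive only in the rounds shown in Table 1.

**Table 1: Delivery rounds**

| Group | Rounds |
|---|---|
| $X_\ell$ | $1,\ 1+d^2$ |
| $U_v$ | $2,\ 2+d^2,\ T$ |
| $U_C$ | $2,\ T$ |
| $F_j$ | $3,\ 3+d^2,\ T+1,\ T+1+j$ |
| audience | $4,\ 4+d^2,\ T+2$, and $T+2+j$ for $1\le j<d$ |

The three rounds of $U_v$ are distinct modulo $d^3$. Modulo $d^2$, the first two rounds of $F_j$ equal 3 and the last two do not. Modulo d, the first three rounds of the audience equal 4, while $T+2+j\equiv4+j$.

Call the pulse of $U_v$ or $U_C$ in round T its *alarm*. Call the pulse of $F_j$ in round T + 1 + j its *extra pulse*.

**Satisfiable formulas.** Spend one unit on O and one on each true literal. Then $X_\ell$ has a pulse 1 − o(1), in round 1 if ℓ is true and in round $1+d^2$ otherwise. Each member of $U_v$ is near in round 2 or in round $2+d^2$, so the alarm of $U_v$ is at most $e^{-\omega/2}$. Each $U_C$ receives intensity at least ω/8 in round 2, so its alarm is at most $e^{-\omega/8}$. Hence $F_j$ receives intensity at most $\omega^2e^{-\omega/8}=o(1)$ in round T + 1.

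The pulse of $F_j$ in round 3 is at least 3/4 − o(1). A fraction $d^{-2}$ of its members are far in rounds 3 and $3+d^2$. Almost all of these remain inactive until round T + 1 + j, when they are near and receive intensity at least $2^{-T-d-1}$. So every extra pulse is at least c.

The audience thus receives intensity at least cΛ in every residue class modulo d, and $M(b)\ge(1-\delta)N$.

**Unsatisfiable formulas.** Take any real allocation. We claim that every extra pulse is at most δ/(dΛ). If $\xi_O\le\delta/(d\Lambda)$, this holds because the wire producing that pulse has weight 1. Otherwise every wire of weight ω from O delivers intensity at least c′ω, where $c'=2^{-T-d}\delta/(d\Lambda)$.

Call ℓ *bought* if $\xi_{S_\ell}\ge1/\omega$. Since the formula is unsatisfiable, one of two cases occurs.

- Both literals of some variable v are bought. Then $U_v$ receives intensity at most $2\omega e^{-\omega}$ in round $2+d^2$. Its members who are far in round 2 produce an alarm of at least $d^{-3}-o(1)$.
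- Some clause C has no bought literal. Then $U_C$ receives intensity at most 3 in round 2, and its alarm is at least $e^{-3}-o(1)$.

In both cases, $F_j$ receives intensity at least a constant times ω in each of rounds 3 and T + 1. Every member is near in one of them. The extra pulse is therefore o(1), which proves the claim.

The extra pulses deliver total intensity at most δ to the audience. All other messages arrive in one residue class modulo d, in which only a fraction a/d of the audience is near. Hence $M(b)\le(a/d+2\delta)N$. Rescaling δ proves the theorem. □

Together, Theorems 4.4 and 5.1 show that the threshold for a divisible budget is exactly 1/κ, unless P = NP.

### 5.2 Two Latent States

The order 1/κ needs neither periodicity nor many states.

**Theorem 5.2.** *Fix κ > 2 and δ > 0. For top K groups on group level, achieving ratio 2/κ + δ is NP-hard, even if every mobility model has dispersion at most κ, at most two states, and a positive transition matrix.*

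*Proof.* By decreasing κ slightly, we may assume that π = 1/κ is rational. We reduce from Set Cover with budget K. Choose d with $(1-\pi)^d\le\delta$. Every edge has weight ω, a large integer that is at least the instance size.

Each set is a resident group with q = 1/2, and all other groups have q = 0. Each set has an edge to a resident group O, and to a resident group $X_e$ for each of its elements e. Paths through new resident groups lead from O to each $X_e$, with $\omega^2$ edges, and from O to a group $F_j$, with $\omega^2+1+j$ edges, for $1\le j\le d$. Every $X_e$ points to every $F_j$, and every $F_j$ points to a large audience.

The groups $F_j$ and the audience have one near and one far state, with stationary probabilities π and 1 − π. In each round, a member of $F_j$ redraws her state from this law with probability $\omega^{-2}$. A member of the audience redraws it in every round.

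If no set is chosen, the spread is zero. Otherwise O and the inner groups of the paths each have one pulse, of size at least 1/2. Group $F_j$ receives messages in rounds 2, $\omega^2+2$ and $\omega^2+2+j$.

Suppose that the chosen sets form a cover. The middle intensity is then at most $\omega^2e^{-\omega/2}$. So the last pulse of $F_j$ is at least $\pi(1-\pi)(1-1/e)-o(1)$. The active fraction of the audience is at least $1-(1-\pi)^d-o(1)$.

Otherwise the middle intensity is at least ω/2. A member of $F_j$ activated in the last round either resisted it while near, or changed state afterwards. The last pulse is thus at most $e^{-\omega/2}+d\omega^{-2}$, and these pulses deliver total intensity o(1). The remaining messages reach the audience in two rounds, so its active fraction is at most 2π + o(1). Rescale δ to finish. □

## 6 HARDNESS ON INDIVIDUAL LEVEL

Theorem 4.2 confines the effect of timing on group level to a factor κ. On individual level, a cascade can pass through many narrow bottlenecks, each with a small chance of killing it. We build a *ladder* of two tracks in which the time offset between the tracks controls this chance (Section 6.1). We then make the offset depend on a Set Cover instance (Section 6.2).

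All edges now have weight 1, and a *wire* is a path through new residents.

### 6.1 A Ladder That Preserves Its Offset

The difficulty is that a failed track must be restarted from the other one, which overwrites the offset. We use many prime periods, so that each restart loses information modulo only one of them.

Fix κ > 1 and 0 < δ < 1/4. Choose a prime $r_0$ with $r_0/(r_0-1)<\kappa$. Let $r_1$ be the next prime, and put $\beta=1-r_1^{-2}$. Choose Γ > 0 with $(1-e^{-\Gamma})^2\ge\beta^\delta$.

The reciprocals of the primes have infinite sum. So there are two disjoint finite lists of distinct primes above $r_0$, the first starting with $r_1$, each with $\sum1/r\ge\Gamma$. Let R be the product of all primes in both lists. These choices depend only on κ and δ.

Write the two lists alternately, D times each, to obtain a sequence $r_1,\dots,r_J$ made of 2D *segments*. For $0\le k\le J$, put

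$$c_k=(2k+1)R+r_k,\qquad c_k'=(2k+2)R .$$

Then $c'_{k-1}<c_k<c'_k$ for k ≥ 1. A listed prime divides $c_k$ exactly when it equals $r_k$. In particular, no listed prime divides $c_0$.

The ladder starts at two residents $u_0,u_0'$. Stage k ≥ 1 has two users $z_k,z_k'$ on the $r_k$-routine and two residents $u_k,u_k'$, connected as follows.

- $z_k$ has a direct edge from $u_{k-1}$ and a wire of length $1+c_k$ from $u'_{k-1}$.
- $u_k$ has a direct edge from $z_k$ and a wire of length $1+c'_k$ from $z'_k$.
- The same connections are present with the two tracks exchanged.

Thus $u_k$ and $u'_k$ either both become active or both stay inactive. In the first case, let $\Delta_k$ be the activation round of $u_k$ minus that of $u'_k$.

**Lemma 6.1.** *Suppose that $u_0,u_0'$ are activated in given rounds and no later user of the ladder is seeded. Then $u_J$ becomes active with probability at most $\beta^D$ if $\Delta_0\in\{0,R\}$, and at least $\beta^{\delta D}$ if $\Delta_0=c_0$.*

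*Proof.* Say that $z_k$ or $z'_k$ *misses* if she is far when her direct message arrives. If no such message arrives, use round 0 in this definition. The arrival round is determined by earlier stages. So all misses are independent, and each has probability $1/r_k$ at stage k.

Assume inductively that $|\Delta_{k-1}|\le c'_{k-1}$. Since $c_k>c'_{k-1}$, each of $z_k,z_k'$ gets her direct message first, and her second message $c_k\pm\Delta_{k-1}$ rounds later. After a miss, the second message succeeds exactly when $r_k\nmid\Delta_{k-1}$.

If both users become active, their offset is at most $c_k<c'_k$ in absolute value, and $u_k,u'_k$ inherit it. If only one does, she activates both $u_k$ and $u'_k$, at rounds $c'_k$ apart. This gives Table 2 and preserves $|\Delta_k|\le c'_k$.

**Table 2: The offset $\Delta_k$ after stage k**

| | no miss | one miss | two misses |
|---|---|---|---|
| $r_k$ divides $\Delta_{k-1}$ | $\Delta_{k-1}$ | $\pm c'_k$ | cascade dies |
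| $r_k$ does not divide $\Delta_{k-1}$ | $\Delta_{k-1}$ | $\pm c_k$ | $-\Delta_{k-1}$ |

If R divides $\Delta_0$, it divides every later offset, so the first row always applies. Each of the D stages with prime $r_1$ then kills the cascade with probability $r_1^{-2}$. This proves the first bound.

Now let $\Delta_0=c_0$. Let E be the event that every segment contains a stage with exactly one miss. A stage with prime r has exactly one miss with probability $(2/r)(1-1/r)\ge1/r$. Hence

$$\Pr(E)\ge(1-e^{-\Gamma})^{2D}\ge\beta^{\delta D}.$$

On E, the second row always applies. Up to and including the first stage with exactly one miss, the incoming offset is $\pm c_0$, which no listed prime divides. After such a stage k, the offset is $\pm c_k$, which among listed primes only $r_k$ divides. The prime $r_k$ does not occur again in the current segment or the next one. By the end of the next segment, another stage with exactly one miss has reset the offset, or the ladder has ended. By induction, the cascade survives. □

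### 6.2 The Reduction

**Theorem 6.2.** *Fix κ > 1 and δ > 0. On individual-level instances with n users and dispersion at most κ, top K groups is NP-hard to approximate within a factor of $n^{1-\delta}$. This holds for acyclic graphs with unit weights, a common value of $q_i$, and a fixed finite set of routines.*

*Proof.* Take a Set Cover instance with s sets and elements in total, and budget K ≤ s. Put $Y=s^{\lceil1/\delta\rceil}$, and let every group have q = 2K/Y. Let D be the least integer with $\beta^D\le1/Y$. Then $\beta^D\ge1/(2Y)$ and D = O(log s).

**Construction.** Each set becomes a group of Y residents. Each of them points to a resident o, and to a resident $v_e$ for each element e of that set. We add:

- a wire of length R from o to each $v_e$;
- a user $z_0$ on the $r_0$-routine, with edges from o and all $v_e$, and a wire of length $1+c_0$ from o;
- the ladder, with an edge from $z_0$ to $u_0$ and a wire of length 2 from o to $u'_0$;
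- an audience of Y residents, each with an edge from $u_J$.

Users outside the set groups are grouped by mobility model. Call those outside both the set groups and the audience *internal*. There are $G=O(s+D^2)=O(s)$ internal users, and $n=O(Y^{1+\delta})$.

Suppose that some member of a set group is seeded and no internal user is. Then o is activated in round 1. User $z_0$ receives messages in rounds 2 and $2+c_0$. She also receives one in round 2 + R exactly when the sets with a seeded member fail to cover.

If she is near in round 2, then $\Delta_0=0$. Otherwise her next message succeeds, because $c_0\equiv R\not\equiv0\pmod{r_0}$. In that case $\Delta_0=c_0$ for a cover and $\Delta_0=R$ for a non-cover.

**A cover exists.** Select its groups. All of them have a seeded member with probability at least $1-Ke^{-2K}\ge1/2$. Independently, $z_0$ is far in round 2 with probability $1/r_0$. Lemma 6.1 gives

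$$\sigma(b)\ge\frac{Y\beta^{\delta D}}{2r_0}=\Omega(Y^{1-\delta}).$$

**No cover exists.** Select any K or fewer groups. The expected number of seeded users is at most qn, and some internal user is seeded with probability at most qG. If none is, then either the ladder is never entered or $\Delta_0\in\{0,R\}$. Therefore

$$\sigma(b)\le qn+G+Y(qG+\beta^D)=O(s^2)=O(Y^{2\delta}).$$

The gap is $\Omega(Y^{1-3\delta})=\Omega(n^{1-4\delta})$. Rescale δ to finish. □

**Corollary 6.3.** *Fix κ > 1 and δ > 0. If the seeds are instead K freely chosen users, activated with certainty, then instances of dispersion at most κ are NP-hard to approximate within a factor of $n^{1/2-\delta}$.*

*Proof.* Use one resident per set, and attach these residents to Y disjoint copies of the internal users and the audience. Now $n=O(Y^2)$, and a cover gives spread $\Omega(Y^{2-\delta})$.

Without a cover, at most K copies contain a seed, and each contributes at most G + Y. Every other copy contributes at most G + 1 in expectation. The total is $O(Y^{1+\delta})$. Rescale δ to finish. □

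## 7 REALIZING THE HARD INSTANCES

The reductions use moving probability 0 and deterministic transitions. Neither is essential if the parameters may depend on the instance size.

**Lemma 7.1.** *Fix τ > 0 and take ε = 1. The hardness ratios in Sections 5 and 6 still hold when moving probabilities follow the Pareto law and all transition probabilities are positive. The distances used are polynomial in the instance size.*

*Proof.* Put the core locations of near states at L. Put those of far states at distance $\eta^{-1/\tau}-1$, so that their moving probability is η. In each round, let a routine jump to a uniformly random state with probability η. This preserves its stationary law.

For small η, the dispersion bounds still hold. They were strict for the routines, and raising the far value lowers the dispersion in Theorem 5.2.

On individual level, there are at most n rounds and $n^2$ messages. The old and new processes can be coupled to agree with probability $1-O(n^2\eta)$. Taking $\eta=n^{-4}$ changes every spread by o(1).

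On group level, the constructions last for a polynomial number $T^*$ of rounds. Suppose that the intensity sequence of a group changes from λ to λ′. Coupling the Poisson messages and the chains shows that the law of a member's activation round changes in total variation by at most

$$\|\lambda-\lambda'\|_1+\eta\big(\|\lambda\|_1+T^*\big).$$

All weights are polynomial. Non-resident groups never point to resident groups, and a path contains at most three of them. So an inverse polynomial η makes all changes negligible, uniformly in b. □

Theorem 4.4 of [1] also uses a one-step look-ahead, which replaces p(h) by $\max\{p(h),\max_{h'}A_{hh'}p(h')\}$, where A is the transition matrix. Section 4 covers this choice directly. To obtain Theorems 5.1 and 6.2 under it, also move far from L the core location of the state that follows each far arc. The look-ahead restores that state's value to at least 1 − η and leaves the other values unchanged. The same coupling then applies. We do not claim Theorem 5.2 for this variant.

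## 8 CONCLUSION

We studied location promotion when users follow their mobility models during the cascade. In the group-level model, stationary averaging costs a factor κ at worst, and for divisible budgets no polynomial-time algorithm has a better constant ratio unless P = NP. On individual level, every dispersion bound κ > 1 already permits $n^{1-\delta}$ hardness. The group-level model therefore admits a guarantee that the individual-level model does not.

Two questions remain open. For top K groups on group level, our bounds differ by the factor 1 − 1/e. On individual level, our reduction uses synchronous rounds, nearly periodic routines, and states with very small moving probability. We do not know whether it can be carried out with fixed rapidly mixing chains whose moving probabilities are all close to one another.
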